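\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\e}{\varepsilon}
\newcommand{\Om}{\Omega}
\newcommand{\FF}{\mathcal F}
\newcommand{\Fs}{\mathcal F_{\mathfrak s}}
\newcommand{\WW}{\mathcal W}
\newcommand{\JJ}{\mathcal J}
\newcommand{\St}{\mathcal S}
\newcommand{\BB}{\mathcal B}
\newcommand{\DD}{\mathcal D}
\newcommand{\fa}{\mathfrak a}
\newcommand{\one}{\mathbf 1}
\newcommand{\ld}{L^2(D)}
\newcommand{\hd}{H^1_0(D)}
\newcommand{\bg}{\bar g}
\newcommand{\by}{\bar y}
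\newcommand{\sd}{\mathbin{\triangle}}
\DeclareMathOperator{\dv}{div}

\title{Approximation of shape optimization problems with non-smooth PDE constraints: arbitrary data and sharp rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper deals with the fixed domain approximation of a shape optimization problem whose state equation contains a non-differentiable nonlinearity. Betz proved that, in the plane and under sign conditions on the data, every $L^2$-locally optimal shape function is a limit of local optima of penalized control problems. We remove the sign conditions, include three dimensions and a weaker notion of local optimality, and determine the speed of convergence. For the penalty parameter $\e$, the controls converge at the rate $\e^{1/4}$. If the optimal boundary does not touch the observation set and the data are regular near it, the rate is $\e^{1/2}$, and the first correction to the optimal value is a perimeter term. Both rates are sharp. No differentiability of the nonlinearity and no second order condition is assumed.
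\end{abstract}

\section{Introduction}

Fixed domain methods replace a Dirichlet problem on an unknown set by an equation on a holdall domain, with a large absorption term outside that set. For a given smooth shape the resulting error is well understood, see \cite{sz,hvb}. In optimization one needs more. The absorption coefficient is then the unknown, and an optimal coefficient need not resemble a multiple of the indicator of a smooth set. One has to show that such coefficients cannot do substantially better than true shapes.

We study this question for the problem
\begin{equation}\tag{$P_\Om$}\label{PO}
\min_{\omega\in\mathcal O}\ \int_E(y_\omega-y_d)^2\,dx+\alpha|\omega|
\quad\text{s.t.}\quad -\Delta y_\omega+\beta(y_\omega)=f\ \text{ in }\omega,\quad y_\omega=0\ \text{ on }\partial\omega .
\end{equation}
Here $E\Subset D\subset\R^n$, $n\in\{2,3\}$, $\alpha\ge0$, and $\beta$ is monotone and locally Lipschitz continuous. In the functional variational approach \cite{npt,tiba}, the admissible sets are $\mathcal O=\{\Om_g:g\in\Fs\}$, where $\Om_g:=\{x\in D:g(x)<0\}$ and
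\[
\Fs:=\{g\in C^2(\bar D):\ g<0\text{ in }E,\ \ |\nabla g|+|g|>0\text{ in }D,\ \ g>0\text{ on }\partial D\}.
\]
With $\St(g):=y_{\Om_g}$, extended by zero, the problem becomes
\begin{equation}\tag{$P$}\label{P}
\min_{g\in\Fs}\ \JJ(g):=\int_E(\St(g)-y_d)^2\,dx+\alpha|\Om_g| .
\end{equation}
To approximate a local optimum $\bg$ of \eqref{P}, Betz \cite{b1} combined the fixed domain method of \cite{npt} with the adapted penalization of \cite{barbu}. This leads to
\begin{equation}\tag{$P_\e$}\label{Pe}
\left.
\begin{aligned}
\min_{g\in\FF}\quad&\int_E(y-y_d)^2\,dx+\alpha\int_D(1-H_\e(g))\,dx+\frac12\|g-\bg\|_\WW^2\\
\text{s.t.}\quad&-\Delta y+\beta(y)+\frac1\e H_\e(g)y=f+\e g\ \text{ in }D,\qquad y=0\ \text{ on }\partial D,
\end{aligned}\quad\right\}
\end{equation}
where $H_\e$ is a regularized Heaviside function, $\WW=\ld\cap H^s(D\setminus\bar E)$ and
\[
\FF:=\{g\in\WW:g\le0\text{ a.e.\ in }E\}.
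\]

The main result of that paper \cite[Thm.\,5.2]{b1} concerns $n=2$ and data with
\begin{equation}\label{sign}
f\ge\beta(0)\ \text{ and }\ y_d\le0,\qquad\text{or}\qquad f\le\beta(0)\ \text{ and }\ y_d\ge0 .
\end{equation}
It says that each $\ld$-local minimizer $\bg$ of \eqref{P} is the limit in $\WW$ of local minimizers $\bg_\e$ of \eqref{Pe}, and that the states converge weakly in $\hd$. Together with the optimality system of \cite{b2}, this is the basis of the necessary conditions in \cite{b3}, where a related one-sided condition on $f$ and $y_d$ is imposed. The role of \eqref{sign} is to make the cost monotone under inclusion. This is a serious restriction: if $\alpha>0$, it forces $E\subset\Om_{\bg}\subset\bar E$ (Remark \ref{rem:sign}). Monotonicity also underlies the use of a similar penalization in \cite{hmp}. The more recent work \cite{b4} obtains primal optimality conditions without any approximation. We know of no convergence result for \eqref{Pe} with general data, and of no rate.

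The purpose of this paper is to provide both, without changing the scheme.
\begin{itemize}
\item For all $f\in\ld$ and $y_d\in L^2(E)$ we prove $\|\bg_\e-\bg\|_\WW\le C\e^{1/4}$, together with error estimates for the optimal values and for the states in $\ld$ and $H^1(D)$ (Theorem \ref{thm:main}). It suffices that $\bg$ is locally optimal in $C(\bar D)$. This covers $H^1(D)$-local minimizers, which the method of \cite{b1} does not reach, see \cite[Rem.\,2.13]{b1}.
\item If $\Gamma=\partial\Om_{\bg}$ does not touch $\bar E$, and $\bg$ is $C^3$ and $f$ is H\"older continuous near $\Gamma$, then $\|\bg_\e-\bg\|_\WW\le C\e^{1/2}$. The optimal value is then $\JJ(\bg)-\alpha|\Gamma|\sqrt\e+O(\e)$ (Theorem \ref{thm:fast}).
\item Neither exponent can be improved, even for global minimizers (Propositions \ref{prop:sharp1} and \ref{prop:sharp2}).
\end{itemize}

For the first result we turn an arbitrary absorption coefficient into a true shape at a cost $O(\sqrt\e)$. We cut away the region where the penalized state is small, and we replace the remaining absorption by tiny holes. The second step is the classical ``strange term'' construction \cite{cm,dmm,dmal}, on which the relaxation theory of \cite{bdm} rests. The first step is needed because holes alone give the wrong volume.

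The second result starts from the known fact that penalization displaces a fixed smooth boundary by $\sqrt\e$, so that shifting the mask improves the accuracy \cite{hvb}. We need a version of this that is uniform over the sublevel sets of Sobolev functions, whose boundaries need not be graphs. We obtain it by comparing two states through a difference quotient of $\beta$, so that neither a derivative of $\beta$ nor an optimality system is involved.

The paper is structured as follows. Section \ref{sec:2} contains the assumptions and a geometric description of local optimality. In section \ref{sec:3} we recover shapes from penalized states. Section \ref{sec:4} provides first and second order estimates for the state equation of \eqref{Pe}. The main theorems and the examples are in section \ref{sec:5}. A regularity lemma is proved in the appendix.

\section{The shape optimization problem}\label{sec:2}

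The following two assumptions are in force throughout.

\begin{assumption}[The data]
The function $\beta:\R\to\R$ is non-decreasing and locally Lipschitz continuous, $f\in\ld$, $y_d\in L^2(E)$ and $\alpha\ge0$.
\end{assumption}

\begin{assumption}[The geometry]
$D\subset\R^n$, $n\in\{2,3\}$, is a bounded $C^{1,1}$ domain, and $E$ is a domain with $\bar E\subset D$ and $|\partial E|=0$.
\end{assumption}

The condition $|\partial E|=0$ is stated in \cite{b3} and is implicit in the existence proof for \eqref{Pe} in \cite{b1}. For $g\in\Fs$, the implicit function theorem shows that $\Om_g\Subset D$ is an open set of class $C^2$ with boundary $\{g=0\}$. We solve the state equation on all of $\Om_g$, whereas \cite{b1} keeps only the component containing $E$. This has no effect on $\JJ$.

Functions in $H^1_0(\omega)$ are extended by zero. We write $(\cdot,\cdot)$ for the scalar product of $\ld$ and $t_\pm=\max\{\pm t,0\}$. Constants $C$ may depend on the data and on $\bg$, but never on $\e$.

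\subsection{The state equation}

\begin{lemma}\label{lem:state}
Let $\omega\subset D$ be open and $0\le V\in L^\infty(D)$. There is a unique $y=:y[\omega,V]$ in $H^1_0(\omega)\cap L^\infty(\omega)$ with $-\Delta y+\beta(y)+Vy=f$ in $\omega$. It is continuous in $\omega$, and
\begin{equation}\label{apriori}
\|y\|_{H^1(D)}+\|y\|_{L^\infty(D)}+\int_DV|y|\,dx\le C(D)\,\|f-\beta(0)\|_{\ld}.
\end{equation}
\end{lemma}

\begin{proof}
Let $z\in\hd\cap H^2(D)\subset L^\infty(D)$ solve $-\Delta z=|f-\beta(0)|$. Make $\beta$ constant on each side of $[-\|z\|_\infty,\|z\|_\infty]$ and solve the resulting monotone equation. The comparison principle gives $|y|\le z$, so $y$ solves the original equation. Uniqueness follows from monotonicity. The other two bounds follow by testing with $y$ and with $\max\{-1,\min\{1,ky\}\}$, $k\to\infty$. Finally, $y\in H^2_{\rm loc}(\omega)\subset C(\omega)$.
\end{proof}

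Let $L$ be a Lipschitz constant of $\beta$ on an interval containing the values of all these states. The \emph{secant slope} of two states $y_1,y_2$ is $\zeta:=(\beta(y_1)-\beta(y_2))/(y_1-y_2)$, with $\zeta:=0$ where $y_1=y_2$. It satisfies $0\le\zeta\le L$. Once $\zeta$ has been chosen, we put
\[
\fa(z,\varphi):=\int_D\nabla z\cdot\nabla\varphi+\zeta z\varphi,\qquad
\fa_V(z,\varphi):=\fa(z,\varphi)+(Vz,\varphi),\qquad
\|\varphi\|_V^2:=\int_D|\nabla\varphi|^2+V\varphi^2 .
\]
On $\hd$ we have $\|\varphi\|_V^2\le\fa_V(\varphi,\varphi)\le C\|\varphi\|_V^2$, uniformly in $\zeta$ and $V$.

\subsection{Local optima}

From now on we fix $\bg\in\Fs$ and write
\[
\Om:=\Om_{\bg},\qquad\Gamma:=\partial\Om,\qquad\by:=\St(\bg).
\]
We denote by $d$ the signed distance to $\Gamma$, negative in $\Om$. It has the sign of $\bg$, and $|d|\le C|\bg|$ on $\bar D$.

\begin{definition}
Let $Y\supset\Fs$ be a normed space. We call $\bg$ a \emph{$Y$-local minimizer} of \eqref{P} if $\JJ(\bg)\le\JJ(g)$ for all $g\in\Fs$ in some $Y$-neighbourhood of $\bg$. Local minimizers of \eqref{Pe} are defined in the same way.
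\end{definition}

These notions depend only on the shape $\Om$. The first part of the next result answers the question raised in \cite[Rem.\,2.14]{b1}. A related concept of locally optimal shape is studied in \cite{b4}.

\begin{proposition}\label{prop:loc}
\begin{enumerate}
\item[(i)] $\bg$ is an $\ld$-local minimizer if and only if there is $r_0>0$ such that
\begin{equation}\label{locmeas}
\JJ(\bg)\le\JJ(g)\quad\text{for all }g\in\Fs\text{ with }|\Om_g\sd\Om|\le r_0 .
\end{equation}
\item[(ii)] $\bg$ is a $C(\bar D)$-local minimizer if and only if it is a $W^{1,p}(D)$-local minimizer for some $p\in[1,\infty)$, and this holds if and only if there is $\lambda>0$ such that
\begin{equation}\label{loclayer}
\JJ(\bg)\le\JJ(g)\quad\text{for all }g\in\Fs\text{ with }\Om_g\sd\Om\subset\{|\bg|<\lambda\}.
\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
Let $g\in\Fs$, and let $u\in C^2(\bar D)$ vanish near $\{g=0\}$ and satisfy $ug\ge0$. For every $t>0$, the function $u+tg$ belongs to $\Fs$ and generates $\Om_g$. Hence $\JJ(\bg)\le\JJ(g)$ as soon as one such $u$ lies in the open ball of local optimality.

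(i) Take $u=\vartheta\bg$ with $\vartheta\in C_c^\infty(D\cap\{g\bg>0\})$. As $\vartheta$ increases to the indicator of this set, $\|u-\bg\|_{\ld}^2$ tends to $\int_{\Om_g\sd\Om}\bg^2\le C|\Om_g\sd\Om|$. So local optimality implies \eqref{locmeas}. The converse follows from
\[
|\Om_g\sd\Om|\le|\{|\bg|\le\lambda\}|+\lambda^{-2}\|g-\bg\|_{\ld}^2,\qquad\lambda>0 .
\]

(ii) Let $\bg$ be $W^{1,p}(D)$-locally optimal. Choose $\Phi\in C^\infty(\R)$ with $t\Phi(t)\ge0$, $\Phi=0$ on $[-2,2]$ and $\Phi(t)=t$ for $|t|\ge3$. Since $\{\bg=0\}$ is a null set, $u_\lambda:=\lambda\Phi(\bg/\lambda)\to\bg$ in $W^{1,p}(D)$ as $\lambda\to0$. If $\Om_g\sd\Om\subset\{|\bg|<\lambda\}$, then $g\bg>0$ on $\{|\bg|>\lambda\}$, because no zero of $g$ is a local minimum. Taking $u=u_\lambda$ with $\lambda$ small yields \eqref{loclayer}. Next, \eqref{loclayer} applies whenever $\|g-\bg\|_{C(\bar D)}<\lambda$, so it implies $C(\bar D)$-local optimality. This in turn implies $W^{1,p}(D)$-local optimality for $p>n$.
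\end{proof}

\begin{remark}[The sign condition]\label{rem:sign}
Suppose that \eqref{sign} holds and $\alpha>0$. By the comparison principle, removing a small closed ball from $\Om\setminus\bar E$ does not increase the tracking term, while it decreases the volume. By \eqref{locmeas}, every $\ld$-local minimizer therefore has $E\subset\Om\subset\bar E$.
\end{remark}

\section{Recovery of admissible shapes from penalized states}\label{sec:3}

The following result takes the place of the density and monotonicity arguments in \cite{b1}. Its constant does not depend on the coefficient $h$.

\begin{proposition}\label{prop:rec}
Let $\omega,U\subset D$ be open, and let $Q$ be compact with $\bar E\subset Q\subset\omega\setminus U$. Let $h:D\to[0,1]$ be measurable with $h=0$ a.e.\ outside $U$. For every $\e>0$ there is $\hat g\in\Fs$ with $Q\subset\Om_{\hat g}\subset\omega$ and
\[
\|\St(\hat g)-y[\omega,h/\e]\|_{\ld}+\int_{\Om_{\hat g}}h\,dx\le C\sqrt\e ,
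\]
where $C$ depends only on $D$ and $\|f-\beta(0)\|_{\ld}$.
\end{proposition}

The proof has three steps: cutting, perforating and smoothing. We put $V:=h/\e$.

\begin{lemma}\label{lem:cut}
There is a compact set $K\subset U$ such that $\omega_1:=\omega\setminus K$ satisfies
\[
\|y[\omega,V]-y[\omega_1,V]\|_{L^\infty(D)}\le\sqrt\e,\qquad\int_{\omega_1}h\,dx\le C\sqrt\e .
\]
\end{lemma}

\begin{proof}
Let $y:=y[\omega,V]$ and $\delta:=\sqrt\e$. The set $A:=\{x\in\omega\cap U:|y(x)|<\delta\}$ is open. Choose a compact set $K\subset A$ with $|A\setminus K|\le\delta$. By \eqref{apriori},
\[
\int_{\omega_1}h\le|A\setminus K|+\frac1\delta\int_Dh|y|\le\delta+\frac{C\e}\delta\le C\delta .
\]
Let $y_1:=y[\omega_1,V]$. The function $(y-\delta)_+\in H^1_0(\omega)$ vanishes near $K$, so it lies in $H^1_0(\omega_1)$. So does $\varphi:=(y-y_1-\delta)_+$, since $0\le\varphi\le(y-\delta)_++|y_1|$. Testing the difference of the two equations with $\varphi$ gives $\int|\nabla\varphi|^2\le0$, that is, $y-y_1\le\delta$. The bound $y_1-y\le\delta$ is proved in the same way.
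\end{proof}

The next lemma is the construction of \cite{cm,dmal}. We include the short proof because we need it for the semilinear equation and with all holes inside $U$.

\begin{lemma}\label{lem:holes}
There are compact sets $K_\ell\subset U$ with $y[\omega_1\setminus K_\ell,0]\to y[\omega_1,V]$ in $\ld$ as $\ell\searrow0$.
\end{lemma}

\begin{proof}
From a grid of mesh $2\ell$ select the closed cubes $R_i\subset U$ with $m_i:=\int_{R_i}V>0$. Let $B_i$ be the ball inscribed in $R_i$, and let $B_i'$ be the concentric closed ball whose capacity relative to $B_i$ is $m_i$. Put $K_\ell:=\bigcup_iB_i'$. Let $w_\ell$ be the continuous function that is $0$ on $K_\ell$, harmonic in each $B_i\setminus B_i'$, and $1$ elsewhere. Then $\int|\nabla w_\ell|^2=\sum_im_i\le\int V$, and Poincar\'e's inequality in the balls gives $\|1-w_\ell\|_{L^2}\le C\ell\|\nabla w_\ell\|_{L^2}$. Thus $w_\ell\rightharpoonup1$ in $H^1(D)$.

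Let $\psi_i$ be the mean of $\psi\in\hd$ over $\partial B_i$ and set $\langle\mu_\ell,\psi\rangle:=\sum_im_i\psi_i$. If $\psi=0$ on $K_\ell$, Green's formula gives $\int\nabla w_\ell\cdot\nabla\psi=\langle\mu_\ell,\psi\rangle$. The scaled trace and Poincar\'e inequalities give $\|\psi-\psi_i\|_{L^1(R_i)}\le C\ell\|\nabla\psi\|_{L^1(R_i)}$. As $V$ is bounded and $|\{V>0\}\setminus\bigcup_iR_i|\to0$, it follows that $\mu_\ell\to V$ strongly in $H^{-1}(D)$.

The states $z_\ell:=y[\omega_1\setminus K_\ell,0]$ are bounded in $H^1_0(\omega_1)\cap L^\infty(D)$. Let $z$ be a weak limit point. For $\varphi\in C_c^\infty(\omega_1)$, testing with $w_\ell\varphi$ yields
\[
\int w_\ell\nabla z_\ell\cdot\nabla\varphi+\langle\mu_\ell,z_\ell\varphi\rangle-\int z_\ell\nabla w_\ell\cdot\nabla\varphi=\int(f-\beta(z_\ell))w_\ell\varphi .
\]
Along the subsequence, $z_\ell\to z$ and $w_\ell\to1$ strongly in $\ld$. Passing to the limit, we find $z=y[\omega_1,V]$.
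\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:rec}]
Fix $\ell$ such that the error in Lemma \ref{lem:holes} is at most $\sqrt\e$, and put $\omega_2:=\omega_1\setminus K_\ell\supset Q$. Choose $\varphi_j\in C_c^\infty(\omega_2)$ such that the sets $\{\varphi_j=1\}$ contain $Q$ and eventually contain each compact subset of $\omega_2$. By Sard's theorem, $\varphi_j$ has a regular value $c_j\in(0,1)$. Then $g_j:=c_j-\varphi_j\in\Fs$ and $Q\subset\Om_{g_j}\subset\omega_2$. The states $\St(g_j)$ are bounded in $H^1_0(\omega_2)\cap L^\infty(D)$, and each function in $C_c^\infty(\omega_2)$ is an admissible test function for large $j$. Hence $\St(g_j)\to y[\omega_2,0]$ in $\ld$. In view of Lemma \ref{lem:cut}, we can take $\hat g:=g_j$ with $j$ large.
\end{proof}

\section{The approximating optimal control problem}\label{sec:4}

As in \cite{b1}, we let $H_\e(t)=0$ for $t\le0$, $H_\e(t)=t^2(3\e-2t)/\e^3$ for $0<t<\e$, and $H_\e(t)=1$ for $t\ge\e$. We fix $s\in(n/2,2]$ and put
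\[
\|g\|_\WW^2:=\|g\|_{\ld}^2+\|g\|_{H^s(D\setminus\bar E)}^2 .
\]
Here $H^s(D\setminus\bar E)$ is the space of restrictions of functions in $H^s(\R^n)$, with any Hilbert norm equivalent to the quotient norm. For Lipschitz $E$ this includes all the usual definitions. Thus $\Fs\subset\FF$, and restriction maps $\WW$ compactly into the bounded continuous functions on $D\setminus\bar E$.

Let $S_\e(g)$ be the state in \eqref{Pe}, let $V_g:=H_\e(g)/\e$, and let
\[
\JJ_\e(g):=\int_E(S_\e(g)-y_d)^2+\alpha\int_D(1-H_\e(g)),\qquad j_\e(g):=\JJ_\e(g)+\frac12\|g-\bg\|_\WW^2 .
\]
The source term $\e g$ is harmless, since monotonicity gives
\begin{equation}\label{source}
\|S_\e(g)-y[D,V_g]\|_{H^1(D)}\le C\e\|g\|_{\ld}.
\end{equation}

\subsection{Convergence properties}\label{sec:41}

Near $\Gamma$ we use the normal coordinates $x=\sigma+t\nu(\sigma)$, where $\sigma\in\Gamma$ and $t=d(x)$. Let $\rho>0$ be small, and let $0\le V\in L^\infty(D)$ satisfy
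\begin{equation}\label{layerV}
V=0\ \text{ on }\{d<-\rho\},\qquad V\ge\rho^{-2}\ \text{ on }\{d>\rho\}.
\end{equation}
We introduce a cut-off function and a seminorm:
\[
\chi:=\min\{1,(-d/\rho-1)_+\},\qquad
[\varphi]:=\rho^{-1}\|\varphi\|_{L^2(\{d>-2\rho\})}+\|\nabla\varphi\|_{L^2(\{d>-2\rho\})}.
\]
Note that $V\chi=0$. Integrating along the normals, starting from $\{\rho<d<2\rho\}$ and from $\Gamma$ respectively, we obtain
\begin{equation}\label{poinc}
[\varphi]\le C\|\varphi\|_V\quad(\varphi\in\hd),\qquad[z]\le C\|\nabla z\|_{L^2(\{-2\rho<d<0\})}\quad(z\in H^1_0(\Om)).
\end{equation}
For $z,\varphi\in\hd$, the product rule gives
\begin{equation}\label{comm}
[\chi\varphi]+\|(1-\chi)\varphi\|_{H^1(D)}\le C[\varphi],\qquad|\fa(z,\chi\varphi)-\fa(\chi z,\varphi)|\le C[z][\varphi].
\end{equation}

The next lemma extends estimates known for a fixed mask, cf.\ \cite{sz}, to potentials that are arbitrary in a layer.

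\begin{lemma}\label{lem:first}
Under \eqref{layerV}, the state $y=y[D,V]$ satisfies
\[
\|y-\by\|_{H^1(D)}\le C\rho^{1/2},\qquad\|y-\by\|_{\ld}\le C\rho,\qquad\|y\|_{L^2(D\setminus\Om)}\le C\rho^{3/2}.
\]
The constant depends on $\beta$ only through $\beta(0)$ and $L$.
\end{lemma}

\begin{proof}
Let $\zeta$ be the secant slope of $y$ and $\by$. For $F\in\ld$, let $z\in H^1_0(\Om)$ and $z_V\in\hd$ solve $\fa(z,\cdot)=(F,\cdot)$ on $H^1_0(\Om)$ and $\fa_V(z_V,\cdot)=(F,\cdot)$ on $\hd$. We have $\|z\|_{H^2(\Om)}\le C\|F\|_{L^2}$. The trace theorem on the level sets of $d$ and \eqref{poinc} therefore give $[z]\le C\rho^{1/2}\|F\|_{L^2}$. By \eqref{comm},
\begin{equation}\label{res1}
|\fa_V(z_V-\chi z,\varphi)|=|(F,(1-\chi)\varphi)+\fa(z,\chi\varphi)-\fa(\chi z,\varphi)|\le C\rho^{1/2}\|F\|_{L^2}[\varphi].
\end{equation}
Hence $\|z_V-\chi z\|_V\le C\rho^{1/2}\|F\|_{L^2}$, and the same bound follows for $\|z_V-z\|_{H^1(D)}$ and $[z_V]$.

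Now let $\varphi$ solve $\fa_V(\varphi,\cdot)=(\psi,\cdot)$ with $\|\psi\|_{L^2}=1$. By what was just shown, $[\varphi]\le C\rho^{1/2}$, so \eqref{res1} yields $|(\psi,z_V-\chi z)|\le C\rho\|F\|_{L^2}$. Since $\|(1-\chi)z\|_{L^2}\le\rho[z]$, we get $\|z_V-z\|_{L^2}\le C\rho\|F\|_{L^2}$. Finally, the choice $F=f-\beta(\by)+\zeta\by$ gives $z=\by$ and $z_V=y$.
\end{proof}

\begin{corollary}\label{cor:first}
There is $C_0\ge1$ with the following property. If $g\in\FF$ and $\rho:=C_0(\|g-\bg\|_\WW+\sqrt\e)$ is small, then $H_\e(g)=\one_{\{d>0\}}$ a.e.\ in $\{|d|>\rho\}$, and
\[
\|S_\e(g)-\by\|_{H^1(D)}^2+\|S_\e(g)-\by\|_{\ld}+|\JJ_\e(g)-\JJ(\bg)|\le C\rho .
\]
\end{corollary}

\begin{proof}
The first claim follows from $|d|\le C|\bg|$, from $|g-\bg|\le C\|g-\bg\|_\WW$ in $D\setminus\bar E$, and from $g\le0$ in $E$. Thus $V_g$ satisfies \eqref{layerV}, and we apply Lemma \ref{lem:first} and \eqref{source}.
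\end{proof}

\subsection{A second order comparison of states}\label{sec:42}

The rest of this section is needed only for the faster rate, and it requires the following.

\begin{assumption}[No contact]\label{ass:reg}
It holds $\bar E\subset\Om$. In a neighbourhood of $\Gamma$, $\bg$ is of class $C^3$ and $f$ is H\"older continuous.
\end{assumption}

Fix $t_0>0$ so small that $\{|d|\le3t_0\}$ lies in this neighbourhood, in $D\setminus\bar E$ and in a tubular neighbourhood of $\Gamma$. Then $d$ is $C^3$ there. Put $N:=\{|d|<t_0\}$ and $\partial_t:=\nabla d\cdot\nabla$. In $N$ we have $dx=\mathfrak j(\sigma,t)\,dt\,d\sigma$, where $\mathfrak j$ is Lipschitz, bounded away from zero, and $\mathfrak j(\sigma,0)=1$. The function $m:=\bg/d$ is positive and belongs to $C^2(\bar N)$. Let $K_0:=\sup_N1/m$.

Since $s>n/2$, we can fix $p\in(n,6]$ such that $H^s(D)$ embeds compactly into $X:=W^{1,p}(D)$. We use the norm $\|v\|_X:=\|v\|_{L^\infty}+\|\nabla v\|_{L^p}$.

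\begin{definition}
A \emph{$\rho$-penalization} is a triple $(v,\delta,V)\in X\times(0,\infty)\times L^\infty(D)$ such that, with $\gamma:=d+v$,
\[
\|v\|_X+\delta\le\rho,\qquad\delta^{-2}\one_{\{\gamma>0\}}\le V\le\delta^{-2}\one_{\{\gamma>-K_0\delta^2\}} .
\]
\end{definition}

For small $\rho$, such a $V$ satisfies \eqref{layerV}. The level sets of $\gamma$ may be irregular, but for every interval $I$ we have
\begin{equation}\label{level}
|\{x\in N:\gamma(x)\in I\}|\le C(|I|+\rho^p).
\end{equation}
To see this, call the set $A$. On almost every normal segment, $\int\one_I(\gamma)\,\partial_t\gamma\,dt\le|I|$. Since $\partial_t\gamma=1+\partial_tv$, we get $|A|\le C|I|+C\int_A|\nabla v|\le C|I|+C\rho|A|^{1-1/p}$, and Young's inequality gives \eqref{level}.

\begin{proposition}\label{prop:second}
Let Assumption \ref{ass:reg} hold, let $\rho$ be small, and let $(v_i,\delta_i,V_i)$, $i=1,2$, be $\rho$-penalizations. Put
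\begin{align*}
\tau&:=\|v_1-v_2\|_X+\delta_1+\delta_2+\rho^{3/2-1/p},\\
\DD&:=\sup_{\|c\|_{W^{1,\infty}(N)}\le1}\Big|\int_Nc\,(\one_{\{\gamma_1\le0\}}-\one_{\{\gamma_2\le0\}})\,dx+(\delta_1-\delta_2)\int_\Gamma c\,d\sigma\Big| .
\end{align*}
Then the states $y_i:=y[D,V_i]$ satisfy
\begin{equation}\label{second}
\|y_1-y_2\|_{L^2(E)}\le C(\DD+\rho\tau).
\end{equation}
If $\|v_2\|_X<\rho$ and $\{\gamma_2\le0\}=\overline{\Om_{\hat g}}$ for some $\hat g\in\Fs$, then \eqref{second} also holds with $\delta_2=0$ and $y_2=\St(\hat g)$.
\end{proposition}

\begin{proof}
The last assertion follows from the first by taking $V_2=\delta_2^{-2}\one_{\{\gamma_2>0\}}$ and letting $\delta_2\to0$, using Lemma \ref{lem:first} for $\hat g$ in place of $\bg$. To prove \eqref{second}, we note that $\tau\le3\rho$ and $\rho^p\le\tau^2$.

\emph{(I) Reduction to linear equations.} Let $\zeta$ be the secant slope of $y_1$ and $y_2$, and put
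\[
F:=f-\beta(\by)+\zeta\by,\qquad F':=f-\beta(y_1)+\zeta y_1=f-\beta(y_2)+\zeta y_2 .
\]
Then $F$ is bounded in $\ld\cap L^\infty(N)$, and $\|F-F'\|_{L^2}\le C\rho$ by Lemma \ref{lem:first}. Let $\psi\in\ld$ vanish outside $E$, with $\|\psi\|_{L^2}=1$. Define $z_i,q_i\in\hd$ by $\fa_{V_i}(z_i,\cdot)=(F,\cdot)$ and $\fa_{V_i}(q_i,\cdot)=(\psi,\cdot)$. Since $\fa_{V_i}(y_i,\cdot)=(F',\cdot)$,
\begin{equation}\label{lin}
(\psi,y_1-y_2)=(\psi,z_1-z_2)+(F'-F,q_1-q_2).
\end{equation}

In $\Om$ we have $-\Delta\by+\zeta\by=F$. Let $\bar q\in H^1_0(\Om)$ solve $-\Delta\bar q+\zeta\bar q=\psi$. By Lemma \ref{lem:app}, $\by=a\,d_-$ and $\bar q=b\,d_-$, where $a$ and $b$ are uniformly bounded in $X\cap W^{1,\infty}(N)$ and vanish on $\{d\ge t_0/2\}$. For $\varphi\in\hd$, Green's formula reads
\begin{equation}\label{green}
\fa(\by,\varphi)=\int_\Om F\varphi-\int_\Gamma a\varphi,\qquad\fa(\bar q,\varphi)=\int_\Om\psi\varphi-\int_\Gamma b\varphi .
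\end{equation}

\emph{(II) The boundary layer profile.} We omit the index $i$ in statements that hold for both triples. Put
\[
\kappa:=\exp(-\gamma_+/\delta),\qquad\theta:=\gamma_-+\delta\kappa,\qquad w:=\theta-d_-,\qquad k:=\kappa-\one_\Om .
\]
Then $|w|\le\rho$ and
\begin{equation}\label{grads}
\nabla\theta=-\kappa\nabla\gamma,\qquad\nabla w=-k\nabla d-\kappa\nabla v,\qquad\partial_t\kappa=-\delta^{-1}\kappa\one_{\{\gamma>0\}}(1+\partial_tv).
\end{equation}
On $\{d\le-\rho\}$ we have $\kappa=1$, $k=0$ and $w=\delta-v$. On $\{d\ge\rho\}$ we have $w=\delta\kappa$ and $\kappa\le\varpi:=\exp(1-|d|/\rho)$. Consequently, $|k|\le\varpi$ in $D$, and $\kappa+|w|/\rho\le C\varpi$ on $\{d>-2\rho\}$. Since $\|\varpi\|_{L^r}\le C\rho^{1/r}$ for $1\le r<\infty$, H\"older's inequality gives
\begin{equation}\label{weight}
\rho\|\varpi\|_{L^2}+\|\varpi\nabla v\|_{L^2}\le C\rho^{3/2-1/p}\le C\tau .
\end{equation}
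Let $Z:=\{-K_0\delta^2<\gamma\le0\}\subset N$. On $Z$ we have $\theta\le2\delta$, so \eqref{level} gives
\begin{equation}\label{Z}
|Z|+\int_ZV\theta^2\le C(\delta^2+\rho^p)\le C\tau^2 .
\end{equation}

We also need to compare the two profiles. By \eqref{level},
\[
\|\kappa-\one_{\{\gamma\le0\}}\|_{L^1(N)}\le\sum_{j\ge0}\exp(-j)\,|N\cap\{j\delta<\gamma\le(j+1)\delta\}|\le C\tau .
\]
Moreover, $\{\gamma_1\le0\}\sd\{\gamma_2\le0\}\subset\{|\gamma_1|\le\tau\}$, which has measure at most $C\tau$. Together with the preceding bounds, this shows
\begin{equation}\label{diffs}
\begin{gathered}
\|w_1-w_2\|_{L^\infty(D)}+\|k_1-k_2\|_{L^1(N)}+\|\kappa_1\nabla v_1-\kappa_2\nabla v_2\|_{\ld}\le C\tau,\\
\|w_1-w_2\|_{L^1(D\setminus\Om)}\le C\rho\tau .
\end{gathered}
\end{equation}

\emph{(III) Approximation in the energy norm.} We compute the residual of $a\theta=\by+aw$. The function $ak$ has compact support in $N$, and integration by parts gives
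\[
-\int_Dak\,\nabla d\cdot\nabla\varphi=\int_Dk\dv(a\nabla d)\,\varphi+\int_Da\,\partial_t\kappa\,\varphi+\int_\Gamma a\varphi .
\]
We use \eqref{green}, \eqref{grads} and the identity $V\theta=\kappa/\delta$ on $\{\gamma>0\}$ to obtain
\begin{equation}\label{res2}
\begin{aligned}
\fa_V(a\theta,\varphi)-(F,\varphi)={}&-\int_{D\setminus\Om}F\varphi+\int_Dk\dv(a\nabla d)\,\varphi\\
&-\frac1\delta\int_{\{\gamma>0\}}a\kappa\,\partial_tv\,\varphi+\int_ZVa\theta\varphi+G(\varphi),
\end{aligned}
\end{equation}
where $G(\varphi):=\int_D(w\nabla a-a\kappa\nabla v)\cdot\nabla\varphi+\zeta aw\varphi$.

We have $\|\varphi\|_{L^2(\{\gamma>0\})}\le\delta\|\varphi\|_V$ and, by \eqref{poinc}, $\|\varphi\|_{L^2(\{d>-2\rho\})}\le C\rho\|\varphi\|_V$. Splitting the first integral at $d=\rho$, we see that the four integrals in \eqref{res2} are bounded by $C\|\varphi\|_V$ times
\[
\rho^{3/2}+\delta,\qquad\rho\|\varpi\|_{L^2},\qquad\|\varpi\nabla v\|_{L^2},\qquad\Big(\int_ZV\theta^2\Big)^{1/2},
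\]
respectively. Each of these quantities is $O(\tau)$. By \eqref{weight}, \eqref{poinc} and \eqref{comm}, also $|G((1-\chi)\varphi)|\le C\tau\|\varphi\|_V$, while
\[
G(\chi\varphi)=\fa(a(\delta-v),\chi\varphi)=-\fa(av_1,\chi\varphi)+O(\tau)\|\varphi\|_V .
\]

Define $\xi_a\in H^1_0(\Om)$ by $\fa(\xi_a,\cdot)=\fa(av_1,\cdot)$ on $H^1_0(\Om)$. This function does not depend on $i$. The operator $-\Delta:W^{1,p}_0(\Om)\to W^{-1,p}(\Om)$ is an isomorphism on $C^1$ domains \cite{jk}, and $L^2(\Om)\subset W^{-1,p}(\Om)$ since $p\le6$. With the energy estimate, this gives $\|\xi_a\|_{W^{1,p}(\Om)}\le C\rho$. By \eqref{poinc} and H\"older's inequality, $[\xi_a]\le C\rho^{3/2-1/p}$. Thus \eqref{comm} yields
\[
\fa(av_1,\chi\varphi)=\fa(\xi_a,\chi\varphi)=\fa_V(\chi\xi_a,\varphi)+O(\tau)\|\varphi\|_V .
\]
We insert this into \eqref{res2}, and we repeat the argument with $(b,\psi)$ in place of $(a,F)$. The result is
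\begin{equation}\label{energy}
\|z-a\theta-\chi\xi_a\|_V+\|q-b\theta-\chi\xi_b\|_V\le C\tau,\qquad\|\chi\xi_a\|_V+\|\chi\xi_b\|_V\le C\rho .
\end{equation}

Since $\theta_1-\theta_2=w_1-w_2$, it follows that $\|q_1-q_2\|_{L^2}\le C\tau$. So the last term in \eqref{lin} is $O(\rho\tau)$. Next, put
\[
\Lambda:=(\psi,a\theta)+(F,b\theta)-\fa_V(a\theta,b\theta).
\]
By the equations for $z$ and $q$, and by \eqref{energy},
\[
(\psi,z)=\Lambda+\fa_V(z-a\theta,q-b\theta)=\Lambda+\fa(\chi\xi_a,\chi\xi_b)+O(\rho\tau).
\]
The term $\fa(\chi\xi_a,\chi\xi_b)$ is the same for both triples. Therefore
\begin{equation}\label{reduce}
(\psi,y_1-y_2)=\Lambda_1-\Lambda_2+O(\rho\tau).
\end{equation}

\emph{(IV) Evaluation of $\Lambda$.} Let $c:=ab$. Inserting $a\theta=\by+aw$ and $b\theta=\bar q+bw$ and using \eqref{green}, we find
\[
\Lambda=(\psi,\by)+\int_{D\setminus\Om}Fbw+2\int_\Gamma cw-\fa(aw,bw)-\int_DVc\,\theta^2 .
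\]
By \eqref{grads} and \eqref{Z}, this equals $(\psi,\by)+\Lambda'+\Lambda''+O(\tau^2)$, where
\begin{align*}
\Lambda'&:=\int_{D\setminus\Om}Fbw-\int_D\Big(w^2(\nabla a\cdot\nabla b+\zeta c)-wk\,\partial_tc-w\kappa\nabla v\cdot\nabla c+c\,|\kappa\nabla v|^2\Big),\\
\Lambda''&:=2\int_\Gamma c\,\theta-\int_Nc\,\big(k^2+2k\kappa\,\partial_tv+\kappa^2\one_{\{\gamma>0\}}\big).
\end{align*}
The norms $\|w\|_{L^\infty}$, $\|k\|_{L^1}$ and $\|\kappa\nabla v\|_{L^2}$ are $O(\rho)$. Hence \eqref{diffs} gives $\Lambda_1'-\Lambda_2'=O(\rho\tau)$.

In $\Lambda''$ we use $\kappa\,\partial_tv=-\partial_t\theta-\kappa$ and $k^2-2k\kappa=\one_\Om-\kappa^2$. This gives
\[
\Lambda''=\int_Nc\,(\one_{\{\gamma\le0\}}-\one_\Om)+2\int_\Gamma c\,\theta+2\int_Nck\,\partial_t\theta .
\]
Since $\theta=\delta\kappa$ wherever $\kappa\ne1$, we have $2k\,\partial_t\theta=\delta\,\partial_t(1-\kappa)^2+2\,\one_{\{d>0\}}\partial_t\theta$. The function $c^*:=\dv(c\nabla d)$ is bounded in $N$, and $|(1-\kappa)^2-\one_{\{d>0\}}|\le2|k|$ a.e. Integration by parts therefore yields
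\begin{gather*}
\int_{\{d>0\}}c\,\partial_t\theta=-\int_\Gamma c\,\theta-\int_{\{d>0\}}c^*w,\\
\int_Nc\,\partial_t(1-\kappa)^2=-\int_Nc^*(1-\kappa)^2=-\int_{\{d>0\}}c^*+O(\rho)=\int_\Gamma c+O(\rho).
\end{gather*}
Altogether,
\[
\Lambda''=\int_Nc\,(\one_{\{\gamma\le0\}}-\one_\Om)+\delta\int_\Gamma c-2\int_{\{d>0\}}c^*w+O(\delta\rho).
\]
By \eqref{diffs}, $|\Lambda_1''-\Lambda_2''|\le C(\DD+\rho\tau)$. Taking the supremum over $\psi$ in \eqref{reduce} completes the proof.
\end{proof}

\subsection{Expansion of the cost}

We write $|\Gamma|$ for the surface measure of $\Gamma$.

\begin{lemma}\label{lem:shift}
Let Assumption \ref{ass:reg} hold and let $\e$ be small.
\begin{enumerate}
\item[(i)] If $g\in\FF$ and $\eta:=\|g-\bg\|_\WW$ is small, then there is $\hat g\in\Fs$ with $\Om_{\hat g}\sd\Om\subset\{|d|\le C(\eta+\sqrt\e)\}$ and
\[
\big|\JJ_\e(g)-\JJ(\hat g)+\alpha|\Gamma|\sqrt\e\,\big|\le\tfrac14\eta^2+C\e .
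\]
\item[(ii)] There is $g^\circ\in\FF$ with $\|g^\circ-\bg\|_\WW\le C\sqrt\e$ and $\big|\JJ_\e(g^\circ)-\JJ(\bg)+\alpha|\Gamma|\sqrt\e\,\big|\le C\e$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $\chi_0\in C_c^\infty(N)$ with $\chi_0=1$ on $\{|d|\le t_0/2\}$. Let $\delta:=\sqrt\e$ and $\rho:=C_1(\eta+\delta)$, with a large fixed $C_1$, and put
\begin{equation}\label{v1}
v_1:=\chi_0\,(g-\bg-\e)/m .
\end{equation}
On $\{|d|\le t_0/2\}$ we have $\gamma_1=(g-\e)/m$. Elsewhere $\gamma_1$ has the sign of $d$, and $V_g=\delta^{-2}\one_{\{d>0\}}$ by Corollary \ref{cor:first}. Hence $(v_1,\delta,V_g)$ is a $\rho$-penalization.

Suppose that $v_2$ and $\hat g$ are as in the last assertion of Proposition \ref{prop:second}. By \eqref{Z}, and by taking $c=1$ in the definition of $\DD$,
\[
\int_D(1-H_\e(g))=|\{\gamma_1\le0\}|+O(\tau^2)=|\Om_{\hat g}|-\delta|\Gamma|+O(\DD+\tau^2).
\]
Together with \eqref{second} and \eqref{source}, this gives
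\begin{equation}\label{cost}
\big|\JJ_\e(g)-\JJ(\hat g)+\alpha|\Gamma|\delta\,\big|\le C(\DD+\rho\tau).
\end{equation}

(i) The map $T:=\mathrm{id}+\delta\chi_0\nabla d$ is a diffeomorphism of $\bar D$ with $\|T-\mathrm{id}\|_{C^1}\le C\delta$. On $\{|d|\le t_0/2\}$ it is the shift $t\mapsto t+\delta$. By density and Sard's theorem, there is $\hat g\in C^\infty(\bar D)$ with regular value $0$ and $\|\hat g-\gamma_1\circ T^{-1}\|_X\le\delta^2$. We set $\gamma_2:=\hat g$, that is, $v_2:=\hat g-d$.

The operators $v\mapsto v\circ T^{-1}-v$ are uniformly bounded on $X$ and tend to zero pointwise as $\delta\to0$, hence uniformly on compact sets. The map $u\mapsto\chi_0u/m$ is compact from $\WW$ to $X$, and $\|d\circ T^{-1}-d\|_X\le C\delta$. Therefore
\[
\|v_1-v_2\|_X\le C\delta+o(1)\eta,\qquad\tau\le C\delta+o(1)\rho,
\]
where $o(1)\to0$ as $\rho\to0$, uniformly in $g$. In particular $\|v_2\|_X<\rho$ if $C_1$ is large. It follows that $\hat g\in\Fs$ and $\Om_{\hat g}\sd\Om\subset\{|d|\le\rho\}$.

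It remains to estimate $\DD$. Let $A:=\{\gamma_1\le0\}$. The set $\{\hat g\le0\}\sd T(A)$ is contained in $\{|\hat g|\le\delta^2\}$, so its measure is $O(\tau^2)$ by \eqref{level}. Write $\one_A=\one_{\{t<0\}}+u$ in $N$, where $|u|\le1$ and $u=0$ for $|t|>\rho$. If $\|c\|_{W^{1,\infty}(N)}\le1$, then
\begin{align*}
\int_Nc\,(\one_{T(A)}-\one_A)
&=\int_\Gamma\int_0^\delta c\,\mathfrak j\,dt\,d\sigma+\int_\Gamma\int_{-\rho}^\rho u\,\big((c\,\mathfrak j)(\sigma,t+\delta)-(c\,\mathfrak j)(\sigma,t)\big)\,dt\,d\sigma\\
&=\delta\int_\Gamma c+O(\delta\rho).
\end{align*}
Thus $\DD\le C\rho\tau$. The right-hand side of \eqref{cost} is then at most $C\rho\delta+o(1)\rho^2\le\frac14\eta^2+C\delta^2$.

(ii) Take $g=g^\circ:=\bg+\chi_0(\delta m+\e)$. Then $\eta\le C\delta$ and $\{\gamma_1\le0\}=\{d\le-\delta\}$. With $v_2:=0$ and $\hat g:=\bg$ we have $\DD+\rho\tau\le C\delta^2$, and \eqref{cost} gives the claim.
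\end{proof}

\section{Correlation between \eqref{Pe} and shape optimization}\label{sec:5}

\subsection{The main results}

\begin{theorem}\label{thm:main}
Let $\bg\in\Fs$, and consider one of the following cases:
\begin{enumerate}
\item[(G)] $\bg$ is a global minimizer of \eqref{P}, and $\BB:=\FF$;
\item[(L)] $\bg$ is an $\ld$-local minimizer of \eqref{P}, and $\BB:=\{g\in\FF:\|g-\bg\|_{\ld}\le r\}$;
\item[(U)] $\bg$ is a $C(\bar D)$-local minimizer of \eqref{P}, and $\BB:=\{g\in\FF:\|g-\bg\|_\WW\le r\}$.
\end{enumerate}
Here $r>0$ is fixed and sufficiently small. Then, for all small $\e>0$, the functional $j_\e$ attains its minimum on $\BB$. Every minimizer $\bg_\e$ is a global, an $\ld$-local or a $\WW$-local minimizer of \eqref{Pe}, respectively, and
\begin{equation}\label{rate1}
\|\bg_\e-\bg\|_\WW\le C\e^{1/4},\qquad|j_\e(\bg_\e)-\JJ(\bg)|\le C\e^{1/2}.
\end{equation}
Moreover,
\begin{equation}\label{rate1s}
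\|S_\e(\bg_\e)-\St(\bg)\|_{\ld}\le C\e^{1/4},\qquad\|S_\e(\bg_\e)-\St(\bg)\|_{H^1(D)}\le C\e^{1/8}.
\end{equation}
\end{theorem}

\begin{proof}
If $g_k\rightharpoonup g$ in $\WW$ with $g_k\in\FF$, then $H_\e(g_k)\to H_\e(g)$ in $L^\infty(D)$ and $g_k\to g$ in $H^{-1}(D)$. Hence $\JJ_\e(g_k)\to\JJ_\e(g)$, and the direct method provides a minimizer $\bg_\e\in\BB$. By Corollary \ref{cor:first},
\begin{equation}\label{upper}
\JJ_\e(\bg_\e)+\tfrac12\|\bg_\e-\bg\|_\WW^2\le\JJ_\e(\bg)\le\JJ(\bg)+C\sqrt\e .
\end{equation}
In particular, $\bg_\e$ is bounded in $\WW$. We claim that
\begin{equation}\label{lower}
\JJ(\bg)\le\JJ_\e(\bg_\e)+C\sqrt\e .
\end{equation}
These two inequalities give \eqref{rate1}. For small $\e$ the ball constraint in $\BB$ is then inactive, so $\bg_\e$ is locally optimal in the stated sense. The estimates \eqref{rate1s} follow from Corollary \ref{cor:first}.

To prove \eqref{lower}, put
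\[
h:=H_\e(\bg_\e),\quad V:=h/\e,\quad y:=y[D,V],\quad U:=\{x\in D\setminus\bar E:\bg_\e(x)>0\},\quad Q:=\overline\Om\setminus U .
\]
The set $U$ is open, $h=0$ a.e.\ outside $U$, and $Q\supset\bar E$ is compact. In the cases (G) and (L) let $\omega:=D$. In the case (U) let $\omega:=\{x\in D:\bg(x)<\lambda\}$, with $\lambda$ from \eqref{loclayer}. We first check that
\begin{equation}\label{restrict}
\|y-y[\omega,V]\|_{\ld}\le C\sqrt\e .
\end{equation}

Only (U) needs an argument. Choose $r$ such that $|g-\bg|\le\lambda/4$ in $D\setminus\bar E$ for all $g\in\BB$, and let $\e\le\lambda/4$. Then $V=1/\e$ on $\{\bg\ge\lambda/2\}$. Fix a Lipschitz function $\vartheta:D\to[0,1]$ that is $0$ on $\{\bg\le\lambda/2\}$ and $1$ on $\{\bg\ge3\lambda/4\}$. Testing with $\vartheta^2y$ and using $\int Vy^2\le C$, we get
\[
\|\vartheta y\|_V^2\le\|y\nabla\vartheta\|_{L^2}^2+\|f-\beta(0)\|_{L^2}\|\vartheta y\|_{L^2}\le C\e+C\sqrt\e\,\|\vartheta y\|_V .
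\]
With the secant slope of the two states, $y-y[\omega,V]$ is $\fa_V$-orthogonal to $H^1_0(\omega)$. This space contains $(1-\vartheta)y$. Hence $\|y-y[\omega,V]\|_V\le C\|\vartheta y\|_V\le C\sqrt\e$, which proves \eqref{restrict}.

Now let $\hat g\in\Fs$ be given by Proposition \ref{prop:rec}. We have $|\Om_{\hat g}|\le\int_D(1-h)+\int_{\Om_{\hat g}}h$. With \eqref{source} and \eqref{restrict}, this gives
\[
\JJ(\hat g)\le\JJ_\e(\bg_\e)+C\sqrt\e .
\]
It remains to show $\JJ(\bg)\le\JJ(\hat g)$. In the case (G) this is clear. In the other cases we use that $\bg<0<\bg_\e$ on $\Om\setminus\Om_{\hat g}\subset U$.

In the case (U), it follows that $|\bg|\le\lambda/4$ on $\Om\setminus\Om_{\hat g}$. Moreover, $0\le\bg<\lambda$ on $\Om_{\hat g}\setminus\Om$. So \eqref{loclayer} applies.

In the case (L), take $r_0$ from \eqref{locmeas}. Choose $\lambda>0$ with $|\{|\bg|\le2\lambda\}|\le r_0/3$, then $r$ with $r^2/\lambda^2\le r_0/3$, and let $\e\le\lambda$. On $\Om_{\hat g}\setminus\Om$ we have $\bg\ge0$, and either $h=1$ or $\bg_\e<\lambda$. Up to a null set, therefore,
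\[
\Om_{\hat g}\sd\Om\subset\{|\bg|\le2\lambda\}\cup\{|\bg_\e-\bg|\ge\lambda\}\cup(\Om_{\hat g}\cap\{h=1\}).
\]
This set has measure at most $2r_0/3+C\sqrt\e$, so \eqref{locmeas} applies for small $\e$.
\end{proof}

\begin{theorem}\label{thm:fast}
In the situation of Theorem \ref{thm:main}, let Assumption \ref{ass:reg} hold as well. Then
\[
\|\bg_\e-\bg\|_\WW\le C\e^{1/2},\qquad j_\e(\bg_\e)=\JJ(\bg)-\alpha|\Gamma|\sqrt\e+O(\e).
\]
Moreover,
\[
\|S_\e(\bg_\e)-\St(\bg)\|_{\ld}\le C\e^{1/2},\qquad\|S_\e(\bg_\e)-\St(\bg)\|_{H^1(D)}\le C\e^{1/4}.
\]
\end{theorem}

\begin{proof}
In all three cases, \eqref{loclayer} holds for some $\lambda>0$, and $\eta:=\|\bg_\e-\bg\|_\WW\to0$ by \eqref{rate1}. For small $\e$, the function $\hat g$ that Lemma \ref{lem:shift}(i) associates to $\bg_\e$ therefore satisfies $\JJ(\hat g)\ge\JJ(\bg)$. The function $g^\circ$ from Lemma \ref{lem:shift}(ii) lies in $\BB$. Hence
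\[
\JJ(\bg)-\alpha|\Gamma|\sqrt\e+\tfrac14\eta^2-C\e\le j_\e(\bg_\e)\le j_\e(g^\circ)\le\JJ(\bg)-\alpha|\Gamma|\sqrt\e+C\e .
\]
This proves the first two assertions. The other two follow from Corollary \ref{cor:first}.
\end{proof}

We can now extend \cite[Cor.\,5.4]{b1} to arbitrary data and add a converse.

\begin{corollary}[Characterization of optimal shapes]
A set $\Om^\star\in\mathcal O$ solves \eqref{PO} if and only if, for each $\bg\in\Fs$ with $\Om_{\bg}=\Om^\star$, the global minimizers of \eqref{Pe} converge to $\bg$ in $\WW$ as $\e\searrow0$.
\end{corollary}

\begin{proof}
Necessity is the case (G) of Theorem \ref{thm:main}. For sufficiency, let $g\in\Fs$. We pass to the limit in $j_\e(\bg_\e)\le j_\e(g)$, using Corollary \ref{cor:first} at $\bg$ and at $g$. This gives $\JJ(\bg)\le\JJ(g)+\frac12\|g-\bg\|_\WW^2$. Replacing $(\bg,g)$ by $(t\bg,tg)$, $t>0$, does not change the two shapes. Letting $t\searrow0$, we obtain $\JJ(\bg)\le\JJ(g)$.
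\end{proof}

\subsection{Sharpness of the rates}

The lower bounds below concern the minimizers $\bg_\e$ of Theorem \ref{thm:main}, for any of the three choices of $\BB$. In particular, they hold for all global minimizers of \eqref{Pe}. We make no claim about other local minimizers. Let $B_R$ be the ball of radius $R$ about the origin. In both examples,
\[
D=B_2,\qquad\bg(x)=\tfrac12(|x|^2-1),\qquad\Om=B_1,\qquad\alpha=0,\qquad\delta=\sqrt\e .
\]

\begin{proposition}\label{prop:sharp1}
Let $E=B_1$ and $\mu\in[0,1)$. There are smooth $f,y_d$, a non-decreasing Lipschitz function $\beta$, which is of class $C^1$ if $\mu>0$, a constant $c>0$ and a sequence $\e_k\searrow0$ such that $\bg$ is a global minimizer of \eqref{P} and
\[
\|\bg_{\e_k}-\bg\|_\WW\ge c\,\e_k^{(1+\mu)/4}.
\]
For $\mu=0$, all four bounds in \eqref{rate1} and \eqref{rate1s} are attained along $\e_k$, up to constants.
\end{proposition}

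\begin{proof}
\emph{(I) The data.} Let $M\ge1$ be a constant to be fixed below. Put $z_k:=2^{-3^k}$ and $l_k:=Mz_{k+1}$, and consider only those $k$ for which $l_k<z_k$. Define
\[
\phi(t):=\frac12\Big(\frac{(t-l_k)(z_k-t)}{z_k-l_k}\Big)^{1+\mu}\ \text{ for }t\in(l_k,z_k),\qquad\phi(t):=0\ \text{ otherwise}.
\]
Then $\phi\ge0$ is $1$-Lipschitz, and it is $C^1$ if $\mu>0$. Moreover,
\begin{equation}\label{phi}
\phi=0\ \text{ on }[z_k,Mz_k],\qquad\phi(t)\ge t^{1+\mu}/32\ \text{ on }[2l_k,z_k/2].
\end{equation}
Let $\beta(t):=t-\phi(t-1)$. This function is non-decreasing and $2$-Lipschitz, and $\beta(t)=t$ for $t\le1$.

Choose a radial $\by\in C^\infty(\bar B_1)$ with $0\le\by\le1$ and $\by=1$ on $B_{1/2}$, which near $\Gamma$ is the radial solution of $\Delta\by=\by$ with $\by=0$ and $\partial_\nu\by=-1$ on $\Gamma$. Then $f:=-\Delta\by+\by$ lies in $C_c^\infty(B_1)$, and $\by=\St(\bg)$. Finally, take $0\le\psi\in C_c^\infty(B_{1/2})$ with $\int\psi=1$, and let $y_d:=\by+\Delta\psi-\psi$.

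If $-\Delta y+\beta(y)=f$ in $E$, then $e:=y-\by$ satisfies $-\Delta e+e=\phi(e)$ in $B_{1/2}$. Hence
\begin{equation}\label{exid}
\int_E(y-y_d)^2=\JJ(\bg)+\int_Ee^2+2\int_E\psi\,\phi(e).
\end{equation}
In particular, $\bg$ is a global minimizer of \eqref{P}.

\emph{(II) Bounds for the states.} Let $g\in\FF$ and $e:=y[D,V_g]-\by$. Since $V_g\by=0$, we have $\fa_{V_g}(e,\varphi)=\int_\Gamma\varphi$ for all $\varphi\in\hd$, with the secant slope $\zeta\in[0,2]$.

Suppose that $V_g=0$ on $\{\bg\le\lambda\}$ for some small $\lambda\ge0$. For $\lambda=0$ this always holds. The maximum principle gives $e\ge e_0\ge0$, where $e_0$ solves the same problem with $\zeta+V_g$ replaced by $2+\delta^{-2}\one_{\{\bg>\lambda\}}$. Let $\fa^0$ be the corresponding bilinear form. The function $\varphi:=\min\{1,(1-\bg/(\lambda+\delta))_+\}$ satisfies $\fa^0(\varphi,\varphi)\le C/(\lambda+\delta)$. By the Cauchy--Schwarz inequality,
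\[
|\Gamma|^2=\fa^0(e_0,\varphi)^2\le\frac C{\lambda+\delta}\int_\Gamma e_0 .
\]
As $e_0$ is radial and $\Delta e_0=2e_0$ in $B_1$, we conclude that
\begin{equation}\label{exlow}
e\ge c_1(\lambda+\delta)\quad\text{in }B_1 .
\end{equation}
On the other hand, $e\ge0$ is subharmonic in $B_1$. For $g$ close to $\bg$, Lemma \ref{lem:first} therefore gives
\begin{equation}\label{exup}
\sup_{B_{1/2}}e\le C\|e\|_{L^2(E)}\le C(\|g-\bg\|_\WW+\delta).
\end{equation}
In particular, for $g=\bg-\lambda$ with $\delta\le\lambda$, we have $c_1\lambda\le e\le C_2\lambda$ in $B_{1/2}$. The constants $c_1$ and $C_2$ do not depend on $M$, because $f$, $\beta(0)=0$ and $L=2$ do not. We now fix $M:=C_2/c_1$.

\emph{(III) The minimizers.} Define $\e_k=\delta_k^2$ by $\delta_k^{1+\mu}=Rz_k^2$, with a constant $R$ to be chosen. Then $l_k=o(\delta_k)$ and $\delta_k=o(z_k)$. For $g=\bg-z_k/c_1$ and large $k$, we have $e\in[z_k,Mz_k]$ in $B_{1/2}$. By \eqref{phi}, \eqref{exid}, \eqref{exup} and \eqref{source},
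\[
j_{\e_k}(\bg_{\e_k})\le j_{\e_k}(\bg-z_k/c_1)\le\JJ(\bg)+C_3z_k^2
\]
for large $k$, where $C_3$ does not depend on $R$.

From now on let $e$ belong to $g=\bg_{\e_k}$. Suppose that $e\le z_k/2$ in $B_{1/2}$. Since $e\ge c_1\delta_k\ge2l_k$ by \eqref{exlow}, we infer from \eqref{phi} and \eqref{exid} that
\[
j_{\e_k}(\bg_{\e_k})\ge\JJ(\bg)+\tfrac1{16}c_1^{1+\mu}Rz_k^2-C\e_k .
\]
With $R:=32C_3/c_1^{1+\mu}$ this is impossible for large $k$. Hence $\sup_{B_{1/2}}e>z_k/2$. By \eqref{exup}, both $\|e\|_{L^2(E)}$ and $\|\bg_{\e_k}-\bg\|_\WW$ are bounded below by a multiple of $z_k=R^{-1/2}\e_k^{(1+\mu)/4}$.

Finally, let $\mu=0$. Then \eqref{exid} gives $j_{\e_k}(\bg_{\e_k})-\JJ(\bg)\ge c\,\e_k^{1/2}$. The subharmonicity of $e^2$ in $B_1$, the trace inequality in $D\setminus\bar E$, and Lemma \ref{lem:first} with $\rho=C\e_k^{1/4}$ yield
\[
c\,\e_k^{1/2}\le\|e\|_{L^2(E)}^2\le C\|e\|_{L^2(\Gamma)}^2\le C\|e\|_{L^2(D\setminus E)}\|e\|_{H^1(D)}\le C\e_k^{3/8}\|e\|_{H^1(D)} .
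\]
In view of \eqref{source}, the proof is complete.
\end{proof}

This example satisfies Assumption \ref{ass:reg} except for the inclusion $\bar E\subset\Om$. That inclusion therefore cannot be dropped from Theorem \ref{thm:fast}.

\begin{proposition}\label{prop:sharp2}
Let $E=B_{1/2}$, $\beta=0$, $f=n$ and $y_d=-\bg$. Then $\bg$ is a global minimizer of \eqref{P}, Assumption \ref{ass:reg} holds, and
\[
\liminf_{\e\searrow0}\e^{-1/2}\|\bg_\e-\bg\|_\WW>0 .
\]
\end{proposition}

\begin{proof}
The state on $B_R$ is $\frac12(R^2-|x|^2)$, so $\JJ(\bg)=0$. Let $t\in[0,1]$, and let $g_\e\in\FF$ satisfy $\|g_\e-\bg-t\delta\|_\WW=o(\delta)$. With $v_1$ as in \eqref{v1}, the set $\{\gamma_1\le0\}$ differs from $B_{1-t\delta}$ by a set of measure $o(\delta)$. We apply Proposition \ref{prop:second} with $v_2=-(1-t)\delta$, $\delta_2=0$ and $\rho=C\delta$. Since $\DD=o(\delta)$, we get $S_\e(g_\e)-y_d=(1-t)\delta+o(\delta)$ in $L^2(E)$. Therefore
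\[
j_\e(g_\e)/\e\to(1-t)^2|E|+\tfrac12t^2\|1\|_\WW^2 .
\]
This limit is strictly smaller for small $t>0$ than for $t=0$. If $\|\bg_\e-\bg\|_\WW=o(\delta)$ along a sequence, then $\bg+t\delta\in\BB$ would eventually have a smaller cost than $\bg_\e$, a contradiction.
\end{proof}

\appendix
\section{A regularity result for quotients}

\begin{lemma}\label{lem:app}
Let Assumption \ref{ass:reg} hold. Let $\zeta$ be measurable with $0\le\zeta\le L$, let $\psi$ vanish outside $E$ with $\|\psi\|_{\ld}\le1$, and let $\bar q\in H^1_0(\Om)$ solve $-\Delta\bar q+\zeta\bar q=\psi$. Then $\by=a\,d_-$ and $\bar q=b\,d_-$, where $a$ and $b$ vanish on $\{d\ge t_0/2\}$ and are bounded in $X\cap W^{1,\infty}(N)$ independently of $\zeta$ and $\psi$.
\end{lemma}

\begin{proof}
Both $\by$ and $\bar q$ are bounded in $H^2(\Om)\subset W^{1,p}(\Om)$. It suffices to bound $\by/d$ and $\bar q/d$ in $W^{1,\infty}(N\cap\Om)$, since we can then extend the quotients by even reflection in $t$ and cut them off.

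Let $N_r:=\{-r<d<0\}$ with $r\le t_0$. If $z\in C^2(\bar N_r)$ vanishes on $\Gamma$, then
\begin{equation}\label{quot}
\|\nabla(z/d)\|_{L^\infty(N_r)}\le C\|\nabla^2z\|_{L^\infty(N_r)} .
\end{equation}
Indeed, along a normal, $d^2\nabla(z/d)=t\nabla z-z\nu$ vanishes at $t=0$. Its derivative in $t$ is $t\nabla^2z\,\nu$ plus the tangential part of $\nabla z$, and this tangential part also vanishes at $t=0$.

The function $f-\beta(\by)$ is H\"older continuous near $\Gamma$. By Schauder theory \cite[Ch.\,6]{gt}, $\by\in C^2(\bar N_{t_0})$, and \eqref{quot} settles the claim for $\by$.

For $\bar q$, put $r_j:=2^{1-j}t_0$, $j\ge0$, and let $u_j\in H^1_0(\Om)$ solve
\[
-\Delta u_j=-\zeta\bar q\,\one_{\{-r_j\le d<-r_{j+1}\}} .
\]
As $\bar q$ is bounded, $\sum_ju_j$ is bounded in $W^{2,4}(\Om)\subset C^1(\bar\Om)$, see \cite[Ch.\,9]{gt}. The remainder $\bar q-\sum_ju_j$ is bounded, harmonic in $\{-2t_0<d<0\}$ and zero on $\Gamma$. So it is bounded in $C^2(\bar N_{t_0})$, and \eqref{quot} applies to it. In particular $|\bar q|\le C|d|$, and the $W^{2,4}$ estimate now gives $\|u_j\|_{C^1(\bar\Om)}\le Cr_j^{5/4}$.

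In $N_{t_0}\setminus N_{r_{j+2}}$ this implies $|\nabla(u_j/d)|\le Cr_j^{1/4}$. In $N_{r_{j+1}}$, the function $u_j$ is harmonic and bounded by $Cr_j^{9/4}$, and it vanishes on $\Gamma$. The Schauder estimates at scale $r_j$ give $|\nabla^2u_j|\le Cr_j^{1/4}$ in $N_{r_{j+2}}$. By \eqref{quot}, we obtain $|\nabla(u_j/d)|\le Cr_j^{1/4}$ in all of $N_{t_0}$. Summing over $j$ finishes the proof.
\end{proof}

\end{document}
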